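\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Exa}[Lem]{Example}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}

\begin{document}

\title[Two-sided exit by random cuts]{The two-sided exit problem for monotone Markov processes with jumps in both directions, solved by two barrier functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The draw-down theory of Markov processes without positive jumps rests on two differential parameters $\nu,\delta$, whose existence is assumed. We develop a first passage theory which allows arbitrary jumps in both directions and assumes no differentiability. It applies to stochastically monotone processes, which include L\'evy processes, diffusions, and Ornstein--Uhlenbeck and branching processes with jumps.

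For every non-explosive monotone Hunt process on the line and every discount rate $q>0$, the limit which plays the role of $\delta/\nu$ exists at every point, and so does its mirror image. These two scalar functions drive a random scheme which cuts an interval down to one point. Outside a countable set of starting points, the discounted probability of exiting upwards is the distribution function of that point. Under a continuity condition, a second scheme gives the resolvent in the interval. If the process is Feller, the two functions determine it.

As an application, we express them through a Painlev\'e III transcendent for a symmetric normal inverse Gaussian process, at one particular discount rate.
\end{abstract}

\maketitle
\tableofcontents

\section{A brief review of first passage theory with one-sided and two-sided jumps}\label{s:rev}

{\bf The two-sided exit problem}. Let $X$ be a real Markov process, and put $T_b^+=\inf\{t\ge0:X_t>b\}$ and $T_a^-=\inf\{t\ge0:X_t<a\}$. Ruin, dividend and draw-down problems are built from
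\[
h_x^+(a,b)=\E_x\big[e^{-qT_b^+};T_b^+<T_a^-\big],\qquad
h_x^-(a,b)=\E_x\big[e^{-qT_a^-};T_a^-<T_b^+\big],
\]
and from the resolvent of $X$ killed on leaving $[a,b]$.

{\bf Processes without positive jumps}. Here $h^+$ is a quotient of scale functions; see \cite{Ber} for L\'evy processes and \cite{NY} for Markov processes. Following \cite{Leh,LLZ,ALL}, Avram and Goreac \cite{AG} work instead with
\begin{equation}\label{nude}
\nu(b,a)=\lim_{\eps\downarrow0}\frac{1-h_b^+(a,b+\eps)}{\eps},\qquad
\delta(b,a)=\lim_{\eps\downarrow0}\frac{h_b^-(a,b+\eps)}{\eps}.
\end{equation}
These two functions of two variables solve the exit problem:
\begin{equation}\label{classic}
h_x^+(a,b)=e^{-\int_x^b\nu(u,a)\,du},\qquad
h_x^-(a,b)=\int_x^b\delta(u,a)\,h_x^+(a,u)\,du .
\end{equation}
In \cite{AG} this is put forward as a single framework for L\'evy, diffusion and branching models. The existence of the limits \eqref{nude} is left there as a hypothesis.

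{\bf Jumps in both directions}. Once $X$ can jump over a level, \eqref{classic} fails. The limits \eqref{nude} may even be infinite, as they are for stable processes with two-sided jumps. Landriault, Li and Zhang \cite{LLZ} treat draw-downs of processes which creep upwards, using an overshoot kernel as a third parameter. They take the two-sided exit quantities as given. The alternating series for these quantities \cite{Kem,KK} require all the one-sided overshoot laws. Explicit solutions are known for special models, such as stable \cite{Rog} and meromorphic \cite{KKP} L\'evy processes.

{\bf Two barrier functions}. We show that, for stochastically monotone processes, two scalar functions still suffice and no overshoot law is needed as input. We keep only the quotient of the limits \eqref{nude}, and add its mirror image:
\begin{equation}\label{pp}
p(b,a)=\lim_{\eps\downarrow0}\frac{h_b^-(a,b+\eps)}{1-h_b^+(a,b+\eps)},\qquad
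\hat p(a,b)=\lim_{\eps\downarrow0}\frac{h_a^+(a-\eps,b)}{1-h_a^-(a-\eps,b)} .
\end{equation}
The first ratio is the Laplace transform of the ruin time at $a$ when the surplus is brought back to $b$ each time it exceeds $b+\eps$. Thus $p$ describes ruin under de Finetti's dividend barrier at $b$. In the same way, $\hat p$ describes passage above $b$ under capital injections at $a$.

Let $X$ be a non-explosive monotone Hunt process, and let $q>0$. We prove the following about $p,\hat p$, taken together with their variants for open half-lines.
\begin{enumerate}
\item The limits exist at every point (Theorem \ref{t:ex}).
\item They define a random scheme which cuts $[a,b]$ down to a point $\xi$, and $h_x^+(a,b)=\PP(\xi\le x)$ for all but countably many $x$. There is a similar formula for $h^-$. This is our main result (Theorem \ref{t:exit}), and it takes the place of \eqref{classic}.
\item If $p,\hat p$ are continuous in their second argument, another scheme gives the killed resolvent (Theorem \ref{t:res}).
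\item Among monotone Feller processes, $p,\hat p$ determine $X$ (Theorem \ref{t:det}).
\end{enumerate}
We make no claim for non-monotone processes. As with $\nu$ and $\delta$, computing $p,\hat p$ is a separate task for each model. Theorem \ref{t:nig} carries it out for a normal inverse Gaussian process at one discount rate.

{\bf Related ideas}. Ratios like \eqref{pp} go back to Page's formula for run lengths \cite{Page}. Part (1) of Theorem \ref{t:ex} is a form of the splitting of a Markov process at its extremum \cite{Mil}; see also the factorizations for reflected processes in \cite{FLB}. That exit probabilities of monotone processes are distribution functions is the idea behind Siegmund duality \cite{Sie}. The closest precedent we know for Theorem \ref{t:exit} is Baxter's treatment of lattice random walks in an interval \cite{Bax}, by a recursion in the length of the interval with two sequences of coefficients. Krein systems \cite{Kre} are the continuous analogue. Both rely on translation invariance, which we do not assume.

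{\bf Contents}. Section \ref{s:bar} constructs the barrier functions. Section \ref{s:exit} solves the exit problem, Section \ref{s:res} computes the resolvent, and Section \ref{s:det} recovers the process. Section \ref{s:lev} specializes to L\'evy processes, and Section \ref{s:nig} treats the example.

\section{The barrier functions of a monotone Markov process}\label{s:bar}

\begin{Ass}\label{A}
$X$ is a Hunt process on $\R$ (strong Markov, c\`adl\`ag and quasi-left-continuous) with infinite lifetime. It is monotone: its semigroup $P_t$ maps bounded nondecreasing functions to nondecreasing functions.
\end{Ass}

This assumption is in force throughout. It also holds for $-X$, and the words ``by symmetry'' refer to this fact.

\begin{Exa}
L\'evy processes and non-explosive diffusions are monotone. By the comparison theorem, so are the solutions of
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t+\int\gamma(X_{t-},z)\,\widetilde N(dt,dz)
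\]
under the usual Lipschitz conditions, when $x\mapsto x+\gamma(x,z)$ is nondecreasing. This covers Ornstein--Uhlenbeck processes with jumps of both signs. Continuous-state branching processes with immigration or competition are also monotone; see \cite{DL} for comparison results. A process on an interval fits Assumption \ref{A} once its excluded endpoints are sent to infinity and the points outside the interval are made absorbing.
\end{Exa}

Fix $q>0$, and let $\e$ be an independent exponential time of rate $q$. A \emph{floor} is a set $L$ of the form $[a,\infty)$, $(a,\infty)$ or $\R$. A \emph{ceiling} is a set $J$ of the form $(-\infty,b]$, $(-\infty,b)$ or $\R$. We need both open and closed half-lines because no continuity is assumed. Put $T_L=\inf\{t\ge0:X_t\notin L\}$, and define $T_J$ likewise.

An interval $I=L\cap J$ is \emph{proper} if it has more than one point. For $x$ in such an interval, let
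\[
h_x^+(I)=\PP_x(T_J<T_L\wedge\e),\qquad h_x^-(I)=\PP_x(T_L<T_J\wedge\e).
\]
For $I=[a,b]$ these are the functions of Section \ref{s:rev}. Let $\mu_x^L$ and $\hat\mu_x^J$ be the $\PP_x$-laws of
\[
K=\sup_{t\le T_L\wedge\e}X_t\qquad\text{and}\qquad \hat K=\inf_{t\le T_J\wedge\e}X_t .
\]
If $I$ is proper and $x\in I$, right-continuity shows that $T_L\ne T_J$ when these times are finite. Hence, $\PP_x$-almost surely,
\begin{equation}\label{K}
\{K\in J\}=\{T_L\wedge\e<T_J\}.
\end{equation}
For $J=(-\infty,b)$ this uses $T^+_{b-1/n}\uparrow T_J$, which follows from quasi-left-continuity. By \eqref{K} and symmetry,
\begin{equation}\label{mu}
\mu_x^L(I)=1-h_x^+(I),\qquad \hat\mu_x^J(I)=1-h_x^-(I).
\end{equation}

A \emph{test function} is a continuous nonincreasing $f:\R\to[0,1]$. Fix a floor $L$ and a test function $f$, and put
\[
Y=\ind_{\{T_L<\e\}}+f(X_\e)\ind_{\{\e<T_L\}},\qquad
\rho(z,u)=\E_z[Y\mid K\le u],\quad z\in L,\ z<u .
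\]
The conditioning event has positive probability, by right-continuity. The next lemma is the only place where monotonicity is used directly.

\begin{Lem}\label{l:key}
If $z\in L$ and $z<u\le z'<u'$, then $\rho(z,u)\ge\rho(z',u')$.
\end{Lem}

\begin{proof}
Suppose first that $L$ is closed. Fix $t>0$ and put $Qg=(1-e^{-qt})f+e^{-qt}P_tg$. This is a strict contraction of the set of nonincreasing functions $g:\R\to[0,1]$, in the uniform norm. By the fixed point theorem, the set contains a solution of
\[
g(y)=1\quad(y\notin L),\qquad g(y)=Qg(y\wedge u)\quad(y\in L).
\]
The function $g$ is constant on $[u,\infty)$. We have $Qg=g$ on $L\cap(-\infty,u]$, and $Qg\le g$ on $L$ because $Qg$ is nonincreasing.

Let $\theta$ be the first multiple of $t$ at which $X\notin L\cap(-\infty,u]$, and put
\begin{align*}
h_t(z,u)&=\PP_z(\theta<\e,\ X_\theta>u),\\
n_t(z,u)&=\PP_z(\theta<\e,\ X_\theta\notin L)+\E_z\big[f(X_{t\lfloor\e/t\rfloor});\e<\theta\big].
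\end{align*}
Define $h_t(z',u')$ and $n_t(z',u')$ in the same way. Optional stopping for the chain $(X_{nt})_{n\ge0}$ gives
\begin{align*}
g(u)\le g(z)&=n_t(z,u)+g(u)\,h_t(z,u),\\
g(u)=g(z')&\ge n_t(z',u')+g(u)\,h_t(z',u').
\end{align*}
Therefore
\[
\frac{n_t(z,u)}{1-h_t(z,u)}\ \ge\ g(u)\ \ge\ \frac{n_t(z',u')}{1-h_t(z',u')} .
\]
Let $t=2^{-n}\to0$. The discrete entrance times into the open sets $L^c$ and $(u,\infty)$ decrease to $T_L$ and $T_u^+$. Almost surely these times, when finite, differ from each other and from $\e$, and $X$ is continuous at $\e$. By \eqref{K}, the left side tends to $\rho(z,u)$. Likewise the right side tends to $\rho(z',u')$.

If $L=(a,\infty)$, apply this to $L_n=[a+1/n,\infty)$. Quasi-left-continuity gives $T_{L_n}\uparrow T_L$, and we pass to the limit in the same way.
\end{proof}

\begin{Thm}\label{t:ex}
Under Assumption \ref{A}, for every floor $L$, every $u\in L$ and every test function $f$, the limits
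\begin{align*}
p(u,L)&=\lim_{\eps\downarrow0}\PP_u(T_L<\e\mid K\le u+\eps),\\
k(u,L)&=\lim_{\eps\downarrow0}\E_u\big[f(X_\e)\ind_{\{\e<T_L\}}\mid K\le u+\eps\big]
\end{align*}
exist. They have the following properties.
\begin{enumerate}
\item For every $x\in L$, $\PP_x$-almost surely,
\[
\PP_x(T_L<\e\mid K)=p(K,L),\qquad \E_x\big[f(X_\e)\ind_{\{\e<T_L\}}\mid K\big]=k(K,L).
\]
\item The functions $p$ and $p+k$ are nonincreasing in $u$.
\item If $u$ is interior to $L$, then $p(u,L)<1$. If $L\subset L'$, then $p(u,L)\ge p(u,L')$.
\end{enumerate}
\end{Thm}

\begin{proof}
Write $\mu_x=\mu_x^L$ and $\mu_x^Y(\cdot)=\E_x[Y;K\in\cdot\,]$. For $w>x$, apply \eqref{K} with $J=(-\infty,w)$ and the strong Markov property at $T_J$. This gives a measure $\eta$ on $[w,\infty)$ such that
\begin{equation}\label{mix}
\mu_x=\int\eta(dz)\,\mu_z\quad\text{and}\quad \mu_x^Y=\int\eta(dz)\,\mu_z^Y\qquad\text{on }[w,\infty).
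\end{equation}
For $w=x$ this is trivial.

Let $\pi_0(u)=\inf\{\rho(z,w):z\in L,\ z<w<u\}$, with $\inf\emptyset=1$. This function is nonincreasing. If $w\le z<u<w'$, then $\pi_0(w')\le\rho(z,u)$ by definition, and $\rho(z,u)\le\pi_0(w)$ by Lemma \ref{l:key}. Letting $u\uparrow w'$ and using \eqref{mix}, we obtain
\begin{equation}\label{sand}
\pi_0(w')\,\mu_x[w,w')\le\mu_x^Y[w,w')\le\pi_0(w)\,\mu_x[w,w'),\qquad x\le w<w'.
\end{equation}

Define $\pi(u)=\mu_u^Y\{u\}/\mu_u\{u\}$ if $\mu_u\{u\}>0$, and $\pi(u)=\pi_0(u+)$ otherwise. Taking $x=w=u$ and $w'\downarrow u$ in \eqref{sand} gives $\pi_0(u+)\le\pi(u)\le\pi_0(u)$. So $\pi$ is nonincreasing, and $\pi(u+)=\pi_0(u+)$.

By \eqref{sand} and martingale convergence along dyadic partitions of $[x,\infty)$, the density $d\mu_x^Y/d\mu_x$ equals $\pi$ at $\mu_x$-almost every continuity point of $\pi_0$. The remaining points are countable. At any point $u\ge x$, \eqref{mix} with $w=u$ gives $\mu_x^Y\{u\}=\pi(u)\mu_x\{u\}$. Hence $\mu_x^Y=\pi\,\mu_x$ for every $x\in L$.

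In particular, $\rho(u,u+\eps)$ is the $\mu_u$-average of $\pi$ over $[u,u+\eps]$. It tends to $\pi(u)$ if $\mu_u\{u\}>0$, and to $\pi(u+)=\pi(u)$ otherwise. For $f=0$ the limit is $p$, and for general $f$ it is $p+k$. This proves existence, (1) and (2).

For (3), take $f=0$. Then $\rho=h^-/(h^-+h^0)$, where $h^0=1-h^+-h^-$ is the probability that $\e$ precedes the exit. If $\inf L<z<w<u$, then $h^0>0$ for the interval $L\cap(-\infty,w]$ and the starting point $z$. So $p(u,L)\le\rho(z,w)<1$. Finally, enlarging $L$ decreases $h^-$ and increases $h^0$.
\end{proof}

Apply the theorem to $-X$ and the test function $1-f(-\,\cdot)$. We obtain limits $\hat p(v,J)$ and $\hat k(v,J)$, for $v\in J$, such that
\begin{equation}\label{mirror}
\PP_x(T_J<\e\mid\hat K)=\hat p(\hat K,J),\qquad
\E_x\big[f(X_\e)\ind_{\{\e<T_J\}}\mid\hat K\big]=\hat k(\hat K,J).
\end{equation}
Here $\hat p$ is nondecreasing and $\hat k$ is nonincreasing in $v$.

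\begin{Def}
We call $p$ and $\hat p$ the \emph{barrier functions} of $X$. For closed half-lines we write $p(b,a)=p(b,[a,\infty))$ and $\hat p(a,b)=\hat p(a,(-\infty,b])$, and similarly for $k,\hat k$.
\end{Def}

\begin{Rem}
By \eqref{K}, this agrees with \eqref{pp}. So $p=\delta/\nu$ wherever the limits \eqref{nude} exist and $0<\nu<\infty$.
\end{Rem}

\section{Solving the two-sided exit problem by random cuts}\label{s:exit}

Let $I=L\cap J$ be proper and $x\in I$. Theorem \ref{t:ex}, \eqref{K} and \eqref{mirror} give
\begin{equation}\label{sys}
h_x^-(I)=\int_I p(u,L)\,\mu_x^L(du),\qquad h_x^+(I)=\int_I\hat p(v,J)\,\hat\mu_x^J(dv).
\end{equation}
In view of \eqref{mu}, this is a closed system for $h^\pm$ in which no overshoot appears. In smooth cases it reads
\[
\partial_bh^-+p\,\partial_bh^+=0,\qquad \partial_ah^++\hat p\,\partial_ah^-=0 .
\]
To solve it, we regard the monotone functions $p(\cdot,L)$ and $\hat p(\cdot,J)$ as mixtures of indicators of half-lines.

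\begin{Def}\label{d:cut}
Let $I=L\cap J$ be a bounded proper interval, and let $U$ be uniform on $(0,1)$.
\begin{itemize}
\item A \emph{lower cut} replaces $I$ by its upper part $\{v\in I:\hat p(v,J)>U\}$.
\item An \emph{upper cut} replaces $I$ by its lower part $\{u\in I:p(u,L)>U\}$.
\end{itemize}
Starting from $I_0=I$, apply the two cuts alternately. Each cut uses a fresh independent $U$, and the floor and ceiling of the current interval. This gives $I_0\supset I_1\supset\cdots$.

If a cut leaves at most one point, the scheme stops. Its \emph{outcome} is then the endpoint towards which the last proper interval was cut: the supremum for a lower cut, the infimum for an upper cut. Otherwise the outcome is the point to which the intervals shrink. We denote the outcome by $\xi$ if the first cut is a lower one, and by $\hat\xi$ if it is an upper one.
\end{Def}

The barrier functions are pointwise limits of jointly Borel functions of the level and the endpoint, so the scheme is a well-defined Markov chain.

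\begin{Thm}\label{t:exit}
Under Assumption \ref{A}, let $I$ be a bounded proper interval. The outcomes $\xi,\hat\xi$ are almost surely well defined, and for every $x\in I$,
\[
\PP(\xi<x)\le h_x^+(I)\le\PP(\xi\le x),\qquad
\PP(\hat\xi>x)\le h_x^-(I)\le\PP(\hat\xi\ge x).
\]
In particular, for $I=[a,b]$ and all but countably many $x\in I$,
\[
\E_x\big[e^{-qT_b^+};T_b^+<T_a^-\big]=\PP(\xi\le x),\qquad
\E_x\big[e^{-qT_a^-};T_a^-<T_b^+\big]=\PP(\hat\xi\ge x).
\]
\end{Thm}

\begin{proof}
Fix rationals $r<s$. While the current interval contains $[r,s]$, an upper cut removes $s$ with probability at least $1-p(s,r)>0$, by Theorem \ref{t:ex}(3). So almost surely no such $[r,s]$ survives forever. Hence the scheme either stops or shrinks to a point.

Let $I=L\cap J$ be any bounded proper interval containing $x$. Let $I'$ result from a lower cut of $I$, and $I''$ from an upper cut. By Fubini's theorem, \eqref{sys} becomes
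\begin{equation}\label{step}
h_x^+(I)=\E\big[\hat\mu_x^J(I')\big],\qquad 1-h_x^-(I)=\E\big[1-\mu_x^L(I'')\big].
\end{equation}
If $I'$ is proper and contains $x$, its ceiling is $J$, and $\hat\mu_x^J(I')=1-h_x^-(I')$ by \eqref{mu}. If $x\notin I'$, then $I'$ lies to the right of $x$, and $\hat\mu_x^J(I')=0$. In the same way, $1-\mu_x^L(I'')$ equals $h_x^+(I'')$ if $I''$ is proper and contains $x$, and equals $1$ if $x\notin I''$.

Now run the scheme which starts with a lower cut, and write $I_n=L_n\cap J_n$. Put
\[
N_0=h_x^+(I_0),\qquad
N_{2n+1}=\hat\mu_x^{J_{2n}}(I_{2n+1}),\qquad
N_{2n+2}=1-\mu_x^{L_{2n+1}}(I_{2n+2}),
\]
and stop this sequence at the first $n$ for which $x\notin I_n$ or $I_n=\{x\}$. By \eqref{step} and the observations after it, $N$ is a martingale with values in $[0,1]$. There are three cases.
\begin{itemize}
\item If $x$ is removed by a lower cut, then $N_\infty=0$ and $\xi\ge x$.
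\item If $x$ is removed by an upper cut, then $N_\infty=1$ and $\xi\le x$.
\item If $x$ is never removed, then $\xi=x$.
\end{itemize}
In each case $\ind_{\{\xi<x\}}\le N_\infty\le\ind_{\{\xi\le x\}}$. Taking expectations gives the bounds for $h^+$. Those for $h^-$ follow by symmetry.
\end{proof}

\begin{Rem}
The bounds show that each equality holds at every interior point where its left side is continuous in $x$. Also, if $a_n\le b_n$ are the endpoints after $n$ cuts (both equal to $\xi$ once the scheme has stopped), then $\PP(b_n<x)\le h_x^+(I)\le\PP(a_n\le x)$. So finitely many cuts already give two-sided bounds.
\end{Rem}

\section{The resolvent in an interval}\label{s:res}

The cuts of Section \ref{s:exit} use the monotonicity of $p,\hat p$ in the first argument. The resolvent comes from their monotonicity in the second. In this section only, we add:

\begin{Ass}\label{C}
For every $b$, the function $p(b,\cdot)$ is continuous on $(-\infty,b)$. For every $a$, the function $\hat p(a,\cdot)$ is continuous on $(a,\infty)$.
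\end{Ass}

\begin{Def}
Let $a<b$. A \emph{lower step} replaces $[a,b]$ by a subinterval $[a',b]$, and an \emph{upper step} replaces it by a subinterval $[a,b']$, where
\[
\PP(a'\le v)=p(b,v)\quad(a\le v<b),\qquad \PP(b'\ge u)=\hat p(a,u)\quad(a<u\le b).
\]
One-point intervals are left unchanged. Apply the two steps alternately, with fresh randomness each time. Denote the limit point by $\zeta(a,b)$ if the first step is a lower one, and by $\hat\zeta(a,b)$ otherwise.
\end{Def}

The limit is indeed a point. While the interval contains $[r,s]$, where $r<s$, a lower step removes $r$ with probability at least $1-p(s,r)>0$.

\begin{Thm}\label{t:res}
Let Assumptions \ref{A} and \ref{C} hold, let $a<x<b$, and put $T=T_a^-\wedge T_b^+$. For every bounded Borel function $f$,
\[
q\,\E_x\int_0^Te^{-qt}f(X_t)\,dt
=\int_{[x,b]}\Big(\E f\big(\zeta(a,u)\big)-p(u,a)\,\E f\big(\hat\zeta(a,u)\big)\Big)\,\mu(du),
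\]
where $\mu$ is the measure with $\mu[x,u]=1-h_x^+(a,u)$.
\end{Thm}

For $x$ outside a countable set, Theorem \ref{t:exit} gives $\mu[x,u]$ for all rational $u>x$. The right side is then expressed through $p,\hat p$ alone.

\begin{proof}
Both sides are finite signed measures applied to $f$, so we may take $f$ to be a test function. By Theorem \ref{t:ex} and \eqref{K}, the left side is $\int_{[x,b]}k(u,a)\,\mu(du)$. It remains to identify $k$.

For $a<b$, abbreviate $p=p(b,a)$, $k=k(b,a)$, $\hat p=\hat p(a,b)$ and $\hat k=\hat k(a,b)$. Define
\[
w(a,b)=\frac{k+p\hat k}{1-p\hat p},\qquad \hat w(a,b)=\frac{\hat k+\hat pk}{1-p\hat p},\qquad w(b,b)=\hat w(b,b)=f(b).
\]
Then $k=w-p\hat w$. The numbers $k/(1-p)$ and $\hat k/(1-\hat p)$ lie in $[f(b),f(a)]$. So do $w$ and $\hat w$, which are weighted averages of them. We claim that
\begin{equation}\label{claim}
k(b,a)=\E\big[\hat w(a',b);a'>a\big].
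\end{equation}
Since $\PP(a'=a)=p$, the claim gives $w(a,b)=\E\hat w(a',b)$. By symmetry, $\hat w(a,b)=\E w(a,b')$. Iterate these two equations. As the intervals shrink to a point, we get $w=\E f(\zeta)$ and $\hat w=\E f(\hat\zeta)$, which proves the theorem.

To prove \eqref{claim}, fix $\eps>0$. Run independent copies of $(X,\e)$ from $b$, each until its time $T_{b+\eps}^+\wedge\e$. Stop after the first copy which is ended by $\e$. Let $m_\eps$ be the infimum over all these copies, and let $\Phi$ be the value of $f$ at the final position. Summing a geometric series gives, for $v\le b$,
\begin{equation}\label{reset}
\PP(m_\eps<v)=p_\eps(v),\qquad \E[\Phi;m_\eps\ge v]=k_\eps(v),
\end{equation}
where $p_\eps(v)$ and $k_\eps(v)$ are the ratios whose limits define $p(b,v)$ and $k(b,v)$.

Decompose according to the first copy whose infimum equals $m_\eps$. Given that this infimum is $v$, the end of the copy is described by \eqref{mirror}. If the copy exits upwards, all later copies must stay in $[v,\infty)$. The earlier copies contribute the same factor whether or not we weight by $\Phi$. So, for some measure $\gamma$,
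\begin{align*}
\PP(m_\eps\in dv)&=\big[1-\hat p(v,b+\eps)+\hat p(v,b+\eps)(1-p_\eps(v))\big]\gamma(dv),\\
\E[\Phi;m_\eps\in dv]&=\big[\hat k(v,b+\eps)+\hat p(v,b+\eps)k_\eps(v)\big]\gamma(dv).
\end{align*}
Consequently
\begin{equation}\label{pre}
k_\eps(a)=\E\big[\hat w_\eps(m_\eps);m_\eps\ge a\big],\qquad
\hat w_\eps(v)=\frac{\hat k(v,b+\eps)+\hat p(v,b+\eps)k_\eps(v)}{1-\hat p(v,b+\eps)p_\eps(v)} .
\end{equation}

We now let $\eps\downarrow0$. By \eqref{reset}, the increments of $k(b,\cdot)$ are bounded in absolute value by those of $p(b,\cdot)$. The same holds for $\hat k(v,\cdot)$ and $\hat p(v,\cdot)$. With Assumption \ref{C}, it follows that the four functions of $v$ in $\hat w_\eps$ converge, for $v<b$, to the corresponding ones in $\hat w(v,b)$. All four are monotone in $v$. Hence $\hat w_\eps(v_\eps)\to\hat w(v,b)$ whenever $v_\eps\to v<b$ and $v$ lies outside a countable set. This also holds at $v=b$, since $f(b+\eps)\le\hat w_\eps(v)\le f(v)$.

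By \eqref{reset}, the law of $m_\eps$ restricted to $[a,b]$ converges weakly to the law of $a'$ restricted to $(a,b]$. The latter has no atom except possibly at $b$. By the extended continuous mapping theorem \cite[Thm.~4.27]{Kal}, \eqref{pre} converges to \eqref{claim}.
\end{proof}

\begin{Rem}
The overshoot follows from Dynkin's formula. For $g$ in the domain of the generator $\mathcal G$, the quantity $g(x)-\E_x[e^{-qT}g(X_T)]$ is given by Theorem \ref{t:res} with $f=g-q^{-1}\mathcal Gg$.
\end{Rem}

\section{The barrier functions determine the process}\label{s:det}

Assumption \ref{C} is not needed here. Write $\ov X_t=\sup_{s\le t}X_s$ and $\un X_t=\inf_{s\le t}X_s$.

\begin{Thm}\label{t:det}
Let two Feller processes satisfy Assumption \ref{A}. Suppose that, for one $q>0$, they have the same barrier functions for all floors and ceilings. Then they have the same semigroup.
\end{Thm}

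\begin{proof}
We show in turn that four objects are common to the two processes.

\emph{The laws of the extrema.} By Theorem \ref{t:exit}, $h_x^+(a,b)$ is common for all $x$ outside a countable set and all rationals $a<x<b$. Letting $a\to-\infty$, the law $\mu_x$ of $\ov X_\e$ is common for these $x$. For a Feller process, $x\mapsto\PP_x$ is weakly continuous on Skorokhod space \cite[Thm.~19.25]{Kal}. So $x\mapsto\mu_x$ is continuous, and $\mu_x$ is common for all $x$. By symmetry, so is the law of $\un X_\e$.

\emph{The one-sided overshoots.} Let $\sigma$ be a finite signed measure with $\int\sigma(dz)\mu_z=0$. Theorem \ref{t:ex}(1) with $L=\R$ gives $\int\sigma(dz)\,\E_zf(X_\e)=0$ for all test functions. That is, $\sigma R_q=0$, where $(R_s)$ is the resolvent. The resolvent equation gives $\sigma R_s=0$ for all $s>0$. Since $s\,\sigma R_s\to\sigma$ weakly as $s\to\infty$, we get $\sigma=0$.

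Now let $H_b(x,dz)=\PP_x(T_b^+<\e,X_{T_b^+}\in dz)$. By the strong Markov property, $\int H_b(x,dz)\mu_z$ is the restriction of $\mu_x$ to $(b,\infty)$. By the injectivity just proved, $H_b$ is common. So is the corresponding kernel $\hat H_a$ for $T_a^-$.

\emph{The two-sided overshoots.} We use the alternating series of \cite{Kem}. For $a<x<b$, let $\eta^\pm$ be the laws of the exit position from $[a,b]$, on the events of exit upwards or downwards before $\e$. Then
\[
H_b(x,\cdot)=\eta^++\eta^-H_b,\qquad \hat H_a(x,\cdot)=\eta^-+\eta^+\hat H_a .
\]
Hence $\eta^+=(H_b-\hat H_aH_b)(x,\cdot)+\eta^+\hat H_aH_b$. On iterating, the remainder $\eta^+(\hat H_aH_b)^n$ tends to zero, because a c\`adl\`ag path crosses $[a,b]$ finitely often before $\e$. So $\eta^+$ is common, and then so is $\eta^-$.

\emph{The resolvent.} Let $\theta_0=0$, and let $\theta_{n+1}$ be the first exit time after $\theta_n$ from $[X_{\theta_n}-\eps,X_{\theta_n}+\eps]$. Then $\theta_n\to\infty$. The chain $(X_{\theta_n})$, killed when $\theta_n>\e$, has a common law. Its last position is within $\eps$ of $X_\e$. Letting $\eps\to0$, we see that $R_q$ is common. The resolvent equation then determines $R_s$ for $|s-q|<q$, and uniqueness of Laplace transforms determines the semigroup.
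\end{proof}

\section{Back to the L\'evy case: draw-downs, draw-ups and records}\label{s:lev}

Let $X$ be any L\'evy process. Its maximum draw-down and draw-up before $\e$ are
\[
M=\sup_{t\le\e}(\ov X_t-X_t),\qquad \hat M=\sup_{t\le\e}(X_t-\un X_t).
\]
Thus $\PP(M>r)=\E e^{-q\tau_r}$, where $\tau_r=\inf\{t:\ov X_t-X_t>r\}$ is the draw-down time. Given nonnegative random variables $Z_1,Z_2,\dots$ and a length $\ell$, put
\begin{equation}\label{S}
\ell_n=\min(\ell,Z_1,\dots,Z_n),\qquad S_\ell=\sum_{n\ge1}(\ell_{2n-1}-\ell_{2n}).
\end{equation}

\begin{Cor}\label{c:lev}
We have $p(b,a)=\PP(M>b-a)$ and $\hat p(a,b)=\PP(\hat M>b-a)$. Let the $Z_n$ be independent, distributed as $\hat M$ for odd $n$ and as $M$ for even $n$. Then, for $a<b$ and all but countably many $x\in[a,b]$,
\[
h_x^+(a,b)=\PP(S_{b-a}>b-x).
\]
\end{Cor}

\begin{proof}
The copies in \eqref{reset} can be read off one path of $X$, by restarting whenever it passes $\eps$ above the level of the last restart. At time $t$ that level lies in $[\ov X_t-\eps,\ov X_t]$. So $b-M\le m_\eps\le b+\eps-M$. This gives $p$, since \eqref{reset} does not use Assumption \ref{C}. The formula for $\hat p$ follows by symmetry.

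By Theorem \ref{t:ex}(3), $p(u,(a,\infty))$ lies between $\PP(M>u-a)$ and $\PP(M\ge u-a)$. So, whatever the type of the endpoints, an upper cut turns a length $\ell$ into a copy of $\ell\wedge M$. A lower cut turns it into a copy of $\ell\wedge\hat M$. The total length removed by upper cuts is $b-\xi$, which therefore has the law of $S_{b-a}$.
\end{proof}

\begin{Exa}
For spectrally negative L\'evy processes, $\PP(M>r)=Z_q(r)-qW_q(r)^2/W_q'(r+)$ and $\PP(\hat M>r)=1/Z_q(r)$, in terms of the usual scale functions \cite{AKP,Pis}. For standard Brownian motion and $q=1/2$, both equal $1/\cosh r$. In that case $S_\ell$ has the density $\cosh(\ell-s)/\sinh\ell$ on $(0,\ell)$.
\end{Exa}

\section{A normal inverse Gaussian process and Painlev\'e III}\label{s:nig}

We end with a process which has infinitely many jumps of both signs and is neither stable nor meromorphic. Let $X$ be the L\'evy process with
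\begin{equation}\label{nig}
\E_0e^{i\vartheta X_t}=\exp\big(t-t\sqrt{1+\vartheta^2}\big),\qquad\text{and let }q=1 .
\end{equation}
Then $\E_0e^{i\vartheta X_\e}=(1+\vartheta^2)^{-1/2}$. By the Wiener--Hopf factorization \cite[Ch.~VI]{Ber}, $\ov X_\e$ and $-\un X_\e$ both have the Laplace transform $(1+\lambda)^{-1/2}$ under $\PP_0$.

McCoy, Tracy and Wu \cite{MTW} proved that the equation
\begin{equation}\label{P3}
(r\varphi')'=r\sinh\varphi\cosh\varphi
\end{equation}
has a smooth real solution on $(0,\infty)$ with
\[
\varphi(r)\sim\tfrac2\pi K_0(r)\quad(r\to\infty),\qquad e^{-\varphi(r)}\sim\tfrac r2\log\tfrac1r\quad(r\to0),
\]
where $K_0$ is the modified Bessel function. The function $e^{-\varphi}$ is the Painlev\'e III transcendent of the planar Ising model.

\begin{Thm}\label{t:nig}
For the process and discount rate \eqref{nig}, and $r=b-a>0$,
\[
p(b,a)=\hat p(a,b)=\E e^{-\tau_r}=\tanh\Big(\frac12\varphi(r)+\frac12\int_r^\infty\sinh\varphi(s)\,ds\Big).
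\]
In particular, Assumption \ref{C} holds.
\end{Thm}

Painlev\'e III appears in the related problem of diffraction by a strip \cite{Mye}. Step 2 below uses the isomonodromy method; see \cite{FN}.

\begin{proof}
We first record some properties of $\varphi$. On a half-line $(r_0,\infty)$ where $\varphi>0$, the function $r\varphi'$ increases by \eqref{P3}. Its limit at infinity is $0$, because $\varphi\to0$. So $\varphi$ decreases there, and hence is positive and decreasing on all of $(0,\infty)$. As $r\to0$ we have $r\sinh\varphi\to0$, and the monotone function $r\varphi'$ tends to $\lim\varphi/\log r=-1$. Put
\[
\psi(r)=\varphi(r)+\int_r^\infty\sinh\varphi,\qquad \chi=\tanh\frac\psi2,\qquad
\omega=e^{-\psi}=\frac{1-\chi}{1+\chi},\qquad V=-\frac{\psi'}2 .
\]
The function $\chi$ decreases from $1$ to $0$ and is integrable. In this proof, $S_\ell$ denotes the sum \eqref{S} built from independent $Z_n$ with $\PP(Z_n>r)=\chi(r)$. We show that it solves the exit problem of $X$.

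\emph{Step 1: an equation in $\ell$.} The sum $S_\ell$ is the Lebesgue measure of the set of $r<\ell$ for which the first $n$ with $Z_n\le r$ is even. So it is Lipschitz in $\ell$, and
\begin{equation}\label{mean}
\E S_\ell=\int_0^\ell\frac{\chi}{1+\chi}.
\end{equation}
For purely imaginary $\lambda$, let $F=\E e^{-\lambda S_\ell}$ and $G=\E e^{-\lambda(\ell-S_\ell)}$. Primes denote derivatives in $\ell$. Given $\ell_1=r$, the sum $S_\ell$ has the law of $r-S_r$. Hence $F(\ell)=\E G(\ell\wedge Z_1)$, that is, $F'=\chi G'$. Replacing $\lambda$ by $-\lambda$ gives $G'+\lambda G=\chi(F'+\lambda F)$. Therefore
\begin{equation}\label{dirac}
y=\frac1{\sqrt{1-\chi^2}}\begin{pmatrix}F-\chi G\\G-\chi F\end{pmatrix}
\quad\text{solves}\quad y'=Ay,\qquad A=\begin{pmatrix}0&V\\V&-\lambda\end{pmatrix}.
\end{equation}
For any solution $z$ of $z'=Az$, the functions
\[
c=e^{\lambda\ell/2}\omega^{-1/2}(z_1+z_2),\qquad s=e^{\lambda\ell/2}\omega^{1/2}(z_1-z_2)
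\]
satisfy $c'=\lambda s/(2\omega)$ and $s'=\lambda\omega c/2$. Since $\omega$ increases, $s(0+)=0$ implies $|s|\le\frac12|\lambda|\,\omega\int_0^\ell|c|$. By Gronwall's lemma, a solution with $c(0+)=s(0+)=0$ vanishes. For $z=y$ we have
\begin{equation}\label{small}
y_1+y_2=\omega^{1/2}(F+G),\qquad y_1-y_2=\omega^{-1/2}(F-G),\qquad |F-G|\le|\lambda|\,\ell\,\omega .
\end{equation}

\emph{Step 2: an equation in $\lambda$.} Put
\[
\kappa=\ell V=\tfrac\ell2(\sinh\varphi-\varphi'),\qquad
\alpha=\tfrac12\cosh\varphi-\kappa\sinh\varphi,\qquad
\beta=\tfrac12\sinh\varphi-\kappa\cosh\varphi .
\]
Equation \eqref{P3} says that $\kappa'=\beta$. It follows that $\alpha'=-2V\beta$ and $\beta'=\kappa-2V\alpha$. These three relations are the entries of the identity $\Lambda'-\partial_\lambda A=A\Lambda-\Lambda A$, where
\[
\Lambda=\begin{pmatrix}0&0\\0&-\ell\end{pmatrix}
+\frac1{\lambda^2-1}\begin{pmatrix}\alpha-\lambda/2&\lambda\kappa+\beta\\ \lambda\kappa-\beta&-\alpha-\lambda/2\end{pmatrix}.
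\]
Hence $z=\partial_\lambda y-\Lambda y$ solves $z'=Az$. Explicitly,
\begin{align*}
z_1+z_2&=\partial_\lambda(y_1+y_2)+\ell y_2-\frac{\lambda(\kappa-\frac12)(y_1+y_2)+(\alpha-\beta)(y_1-y_2)}{\lambda^2-1},\\
z_1-z_2&=\partial_\lambda(y_1-y_2)-\ell y_2-\frac{(\alpha+\beta)(y_1+y_2)-\lambda(\kappa+\frac12)(y_1-y_2)}{\lambda^2-1}.
\end{align*}
As $\ell\to0$ we have $\kappa\to\frac12$. Since $\alpha\pm\beta=e^{\pm\varphi}(\frac12\mp\kappa)$ and $\omega\le e^{-\varphi}$, both $\alpha-\beta$ and $\omega(\alpha+\beta)$ tend to $0$. Also $|\partial_\lambda F|,|\partial_\lambda G|\le\ell$. With \eqref{small}, this shows that $z$ has $c(0+)=s(0+)=0$. So $\partial_\lambda y=\Lambda y$.

Now let $\ell\to\infty$. By \eqref{mean}, $S_\ell$ increases to a finite limit; let $F_\infty$ be its transform. The vector $y$ stays bounded, $y_1\to F_\infty$, $\kappa,\beta\to0$ and $\alpha\to\frac12$. The first row of $\partial_\lambda y=\Lambda y$ gives $\partial_\lambda F_\infty=-F_\infty/(2+2\lambda)$. As $F_\infty(0)=1$, we conclude that
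\begin{equation}\label{lim}
y_1\to(1+\lambda)^{-1/2},\qquad e^{\lambda\ell}y_2\to F_\infty(-\lambda)=(1-\lambda)^{-1/2}.
\end{equation}

\emph{Step 3: verification.} Write \eqref{dirac} as $y_1'=Vy_2$ and $(e^{\lambda\ell}y_2)'=Ve^{\lambda\ell}y_1$. Integrate from infinity using \eqref{lim}, and iterate. The series converges, since $\int_\ell^\infty V=\psi(\ell)/2$. The result is
\begin{align*}
y_1&=(1+\lambda)^{-1/2}\Gamma_0(\lambda)-(1-\lambda)^{-1/2}\Gamma_1(\lambda),\\
e^{\lambda\ell}y_2&=(1-\lambda)^{-1/2}\Gamma_0(-\lambda)-(1+\lambda)^{-1/2}\Gamma_1(-\lambda),
\end{align*}
where $\Gamma_0$ and $\Gamma_1$ are the sums, over even and odd $n\ge0$ respectively, of
\[
\int_{\ell<r_1<\dots<r_n}e^{-\lambda(r_1-r_2+r_3-\cdots)}\,V(r_1)\cdots V(r_n)\,dr_1\cdots dr_n .
\]
The alternating sum in the exponent is at most $0$ for even $n$, and at least $\ell$ for odd $n$. Since $F=(y_1+\chi y_2)/\sqrt{1-\chi^2}$, there are finite signed measures $\sigma_1$ on $(-\infty,0]$ and $\sigma_2$ on $[\ell,\infty)$ such that, with $X_0=0$,
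\[
\operatorname{law}(S_\ell)=\sigma_1*\operatorname{law}(\ov X_\e)+\sigma_2*\operatorname{law}(\un X_\e).
\]
The total mass of $\sigma_2$ is proportional to $\chi\cosh(\psi/2)-\sinh(\psi/2)=0$. So, for all real $x$,
\[
H(x):=\PP(S_\ell>-x)=\int\sigma_1(ds)\,\PP_x(\ov X_\e>-s)-\int\sigma_2(ds)\,\PP_x(\un X_\e<-s).
\]
Let $T$ be the exit time from $[-\ell,0]$. Each passage on the right happens no earlier than $T$. The strong Markov property therefore gives $H(x)=\E_x[e^{-T}H(X_T)]$. The variable $S_\ell$ lies in $[0,\ell]$ and has a density, so $H=1$ on $[0,\infty)$ and $H=0$ on $(-\infty,-\ell]$. Thus $H(x)=h_x^+(-\ell,0)$.

By Corollary \ref{c:lev} and the symmetry of $X$, for every $\ell$ the sum $S_\ell$ has the same law as the sum \eqref{S} built from copies of $M$. Formula \eqref{mean} holds for that sum too, with $\PP(M>\cdot)$ in place of $\chi$. Hence $\PP(M>r)=\chi(r)$ for almost every $r$, and for every $r$ by right-continuity.
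\end{proof}

\end{document}
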